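\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm, left=3cm, right=2cm, bottom=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Sharp oracle complexity bounds for the basic problem in calculus of variations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how many evaluations of the Lagrangian and its derivatives are needed to find the global minimum value of the basic problem in calculus of variations in $\R^n$ with accuracy $\eps$. The dimension is fixed and arithmetic operations are not counted. The Lagrangian is of class $C^r$, is strongly convex in the velocity, and satisfies standard growth conditions with given, sufficiently generous bounds. Deterministic methods need of order $\eps^{-(n+1)/r}$ evaluations, up to a logarithmic factor if $r=1$. For randomized methods and $r\ge2$ the exponent drops to $\max\{n/r,(n+1)/(r+1/2)\}$, up to logarithmic factors. If the Lagrangian is strongly convex in the state and the velocity together, the same formulas hold with $n$ replaced by $0$. When the velocities are bounded, the upper bound for $r=1$ requires only Lipschitz continuity and convexity in the velocity.
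\end{abstract}

\section{Introduction}

The study of the information needed to solve a numerical problem has its roots in quadrature theory \cite{Ba}, and was carried over to optimization by Nemirovski and Yudin \cite{NY}. By now the order of complexity is known for many problems (see, e.g., \cite{No,TWW}). Integration of a $C^r$ function of one variable takes $\eps^{-1/r}$ evaluations, or $\eps^{-1/(r+1/2)}$ with randomization. Global minimization of a $C^r$ function of $n$ variables takes $\eps^{-n/r}$ evaluations with or without randomization (for other classes of functions see \cite{Kr}). There are also results for initial value problems \cite{Ka,HM,DH}, parametric integrals \cite{HS}, discrete-time stochastic control \cite{CT}, and the Sturm--Liouville problem \cite{PW}.

For the basic problem in calculus of variations, Oliveira and Smirnov \cite{OS} made the Lipschitz regularity theorem of Clarke and Vinter \cite{CV} explicit and deduced a complexity bound for strongly convex problems. Their estimate is of order $\eps^{-1/2}\ln(1/\eps)$ iterations of a path-following method, on a grid with of order $\eps^{-1}$ intervals. They do not consider lower bounds or nonconvex problems, and we know of no earlier matching bounds for the basic problem.

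Here we obtain such bounds for $C^r$ Lagrangians that satisfy the hypotheses of the regularity theorem in \cite{OS}, with sufficiently generous constants. We fix the dimension and count only evaluations of the Lagrangian and its derivatives. The Lagrangian depends on $2n+1$ variables, and for $r\geq2$ a deterministic method that chooses its points in advance needs $\eps^{-(2n+1)/r}$ of them. We show that for adaptive methods the $n$ velocity variables disappear from the exponent, and that strong convexity in the state and the velocity removes the $n$ state variables as well. For $r\ge2$ we also find the exact exponent for randomized methods. It is strictly smaller than the deterministic one, in contrast with global minimization in $\R^n$.

Shooting, combined directly with the results on initial value problems, loses one derivative and is not available for $r=1$. For $r=1$ we use the relaxation of arcs to measures and its duality with subsolutions of the Hamilton--Jacobi equation \cite{Yo,Vi}. The new step is a discretization of the relaxed problem that has one velocity per grid node and is accurate to first order. We solve the resulting convex program by a variant of a theorem of Dong, Jiang, Lee, Padmanabhan, and Ye \cite{DJ}. For $r\ge2$ we use the extremals only to decide where the Lagrangian should be evaluated. The randomized method relies on the multilevel sampling of Heinrich and Sindambiwe \cite{HS}, and our exponent is the one they found for parametric integration. The additional difficulty is that the curves along which we integrate are unknown and are computed only with accuracy $\sqrt\eps$.

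\section{Main results}

We write $|x|$ and $\langle x,y\rangle$ for the Euclidean norm and inner product, $B_n$ for the closed unit ball in $\R^n$, and $\Pi_K$ for the projection onto a closed convex set $K$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on the dimension, the end-point set, and the parameters of the class of Lagrangians, but not on the particular Lagrangian or on $\eps$. The accuracy $\eps>0$ is always assumed to be smaller than such a constant.

Let $S=\{x\in\R^n\mid Ax\le b\}$ be a fixed nonempty polyhedron. We study the problem
\begin{equation}\label{P}
J(x)=\int_0^1L(t,x(t),\dot x(t))\,dt\to\inf,\qquad x(0)=0,\quad x(1)\in S,
\end{equation}
over absolutely continuous arcs. Its value is denoted by $V$ or $V(L)$. An admissible arc is \emph{$\eps$-optimal} if $J(x)\le V+\eps$.

A \emph{method} knows $S$ and the class of Lagrangians, and learns about $L$ by calling an oracle at points $(t,x,u)$. Each point may depend on the previous answers. The cost is the largest number of calls; all other computations are free.

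\subsection{Lipschitzian Lagrangians}

Let $\ell\ge1$, assume that $S$ contains a point $a$ with $|a|\le\ell/2$, and put $\Omega=[0,1]\times\ell B_n$. Consider the functions $L:\Omega\times\ell B_n\to[-\Lambda,\Lambda]$ that are $\Lambda$-Lipschitzian and convex in $u$. The oracle returns $L(t,x,u)$ and a subgradient with respect to $u$ of norm at most $\Lambda$.

\begin{theorem}\label{th1}
For this class, and for problem (\ref{P}) with the additional constraint $|\dot x|\le\ell$, there is a deterministic method that finds $V$ with error at most $\eps$, and an $\eps$-optimal arc, using at most
$$
C\eps^{-(n+1)}\ln(1/\eps)
$$
calls. If convexity in $u$ is dropped, every deterministic method needs at least $c\eps^{-(2n+1)}$ calls, even if $L$ is smooth and the oracle returns its gradient.
\end{theorem}

Neither differentiability nor strict convexity is needed in the first assertion. For example, it applies to the distance from $u$ to $G(t,x)$, where $G$ is a Lipschitzian set-valued map with convex compact values.

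\subsection{Sharp complexity bounds}

Let $r\ge1$ be an integer. Fix constants $\mu,\xi>0$, a positive function $\Lambda(\cdot)$, and a positive function $\theta$ with $\theta(s)/s\to\infty$ as $s\to\infty$. The class $\mathcal L_r$ consists of the functions $L\in C^r([0,1]\times\R^n\times\R^n)$ satisfying the following conditions.

\medskip
\noindent(C1) $L(t,x,u)\ge\theta(|u|)$, and for every $R$ the derivatives of $L$ of orders $0,\dots,r$ are bounded by $\Lambda(R)$ when $|x|,|u|\le R$.

\noindent(C2) The function $L(t,x,u)-\frac\mu2|u|^2$ is convex in $u$.

\noindent(C3) $|\nabla_{(t,x)}L|\le\xi(1+L)$.
\medskip

\noindent The subclass $\mathcal L_r^{\rm c}$ is defined by one more condition.

\medskip
\noindent(C4) The function $L(t,x,u)-\frac\mu2(|x|^2+|u|^2)$ is convex in $(x,u)$.
\medskip

\noindent For $r=1$ these are the two settings of \cite{OS}, with uniform bounds. The oracle returns all derivatives of orders $0,\dots,r$, although our methods use only $L$ and $\nabla L$.

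Lower bounds require that the class is not too small. We call it \emph{large} if $\mu\le1$, $\xi\ge\xi_0$, $\theta\le\theta_0$, and $\Lambda\ge\Lambda_0$. Here $\xi_0,\theta_0,\Lambda_0$ depend only on $n,r,S$, and are chosen so that the explicit examples in Section 3 satisfy (C1) and (C3). Put
$$
k=n\ \mbox{ for the class }\mathcal L_r,\qquad k=0\ \mbox{ for the class }\mathcal L_r^{\rm c}.
$$
Let $\mathcal N^{\rm det}(\eps)$ be the least cost of a deterministic method that finds $V(L)$ with error at most $\eps$ for every $L$ in the class. Let $\mathcal N^{\rm non}(\eps)$ be the same quantity for nonadaptive methods, whose points are fixed in advance.

\begin{theorem}\label{th2}
For each of the two classes,
\begin{align*}
c\,\eps^{-(k+1)}&\le\mathcal N^{\rm det}(\eps)\le C\eps^{-(k+1)}\ln(1/\eps)&&\mbox{if }r=1,\\
c\,\eps^{-(k+1)/r}&\le\mathcal N^{\rm det}(\eps)\le C\eps^{-(k+1)/r}&&\mbox{if }r\ge2,\\
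c\,\eps^{-(2n+1)/r}&\le\mathcal N^{\rm non}(\eps)\le C\eps^{-(2n+1)/r}&&\mbox{if }r\ge2.
\end{align*}
The lower bounds hold if the class is large. The upper bounds hold for all parameters, and the methods also find an $\eps$-optimal arc.
\end{theorem}

In particular, the convex problems treated in \cite{OS} can be solved with $C\eps^{-1}\ln(1/\eps)$ calls, and at most the logarithm can be saved.

Let $\mathcal N^{\rm ran}(\eps)$ be the least cost of a randomized method whose error is at most $\eps$ with probability at least $2/3$, for every $L$ in the class. Set
$$
\beta(k,r)=\max\left\{\frac kr,\ \frac{k+1}{r+1/2}\right\}.
$$

\begin{theorem}\label{th3}
Let $r\ge2$. For each of the two classes,
$$
c\,\eps^{-\beta(k,r)}\le\mathcal N^{\rm ran}(\eps)\le C\eps^{-\beta(k,r)}\ln^5(1/\eps).
$$
The lower bound holds if the class is large, and the upper bound holds for all parameters.
\end{theorem}

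Thus, for $r\geq2$ and $n\ge2r$, randomized global minimization over arcs in $\R^n$ has the same exponent as global minimization over points of a ball in $\R^n$.

\section{Proofs of main results}

In the upper bounds it suffices to reach the error $C\eps$. We begin with some known facts.

\subsection{Background notes}

\begin{proposition}[\cite{CV}; {\cite[Sec. 2.1]{OS}}]\label{lip}
There is a constant $\ell$ such that for every $L\in\mathcal L_r$ problem (\ref{P}) has a solution, and every solution $\hat x$ satisfies $|\dot{\hat x}|\le\ell$.
\end{proposition}

The uniformity of $\ell$ can also be seen directly once $\hat x$ is known to be Lipschitzian. Comparison with a linear arc bounds $J(\hat x)$ and $\int|\dot{\hat x}|$. The function $E=\langle\nabla_uL,\dot{\hat x}\rangle-L$ satisfies $\dot E=-L_t$, so it is bounded by (C3). Finally, $E\ge\frac\mu2|\dot{\hat x}|^2-L(t,\hat x,0)$ by (C2).

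\emph{Two inequalities.} A closed half-space that does not contain the center of gravity of a convex body contains at most the fraction $1-1/e$ of its volume \cite{Gr}. If $Y_i$ are independent and $|Y_i|\le a_i$, then $|\sum(Y_i-\mathbb EY_i)|>s$ with probability at most $2\exp(-s^2/(2\sum a_i^2))$. The same bound, with $a_i=1$, holds for sampling without replacement from a collection of signs \cite{Ho}.

\emph{Interpolation.} Let $1/h$ be an integer, and divide $[0,1]\times\R^{2n}$ into cubes of side $h$. Suppose that the derivatives of $f$ up to order $s$ are bounded by $C$ and that its values are available with error $Ch^s$. Then polynomial interpolation at $s^{2n+1}$ points of a cube gives $f$ on that cube with error $O(h^s)$.

\emph{The Jackson kernel.} Let $\mathbb T$ be the torus $(\R/8\ell\mathbb Z)^{n+1}$, with distance $|y-z|$. For even $M$ the product of one-dimensional Jackson kernels \cite[Ch. 7]{DL} is an even trigonometric polynomial $\rho\ge0$, of degree less than $M$ in each variable, with
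$$
\int_{\mathbb T}\rho=1,\qquad\int_{\mathbb T}|z|^2\rho(z)\,dz\le Ch^2,\qquad h=1/M.
$$
Let $y_1,\dots,y_N$ be the uniform grid on $\mathbb T$ with $N=(2M)^{n+1}$ nodes, and let $\omega={\rm vol}(\mathbb T)/N$. The rule $\omega\sum_jf(y_j)$ integrates exactly all trigonometric polynomials of degree less than $2M$ in each variable. Put $\rho_j(y)=\omega\rho(y-y_j)$. For every integrable $f$ we then have
\begin{equation}\label{jack}
\sum_j\rho_j(y)=1,\qquad\sum_j\rho_j(y)|y-y_j|\le Ch,\qquad\sum_j\rho_j(y)(\rho*f)(y_j)=(\rho*\rho*f)(y).
\end{equation}
For the middle inequality, use the Cauchy--Schwarz inequality and compare $|z|^2$ with $\sum_i(1-\cos(\pi z_i/4\ell))$.

\emph{The Hamiltonian system.} Let $r\ge2$. Define $U(t,x,p)$ by $\nabla_uL(t,x,U)=p$, and put $H=\langle p,U\rangle-L(t,x,U)$. Then $\nabla_pH=U$ and $\nabla_{(t,x)}H=-\nabla_{(t,x)}L$. Hence $U\in C^{r-1}$ and $H\in C^r$, with uniform bounds on bounded sets. For $(x,p)$ in a bounded set, a large constant $R'$, and a small constant $\tau$, the map
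\begin{equation}\label{contr}
u\mapsto\Pi_{R'B_n}\bigl(u-\tau(\nabla_uL(t,x,u)-p)\bigr)
\end{equation}
is a contraction of $R'B_n$ with a uniform factor $\kappa<1$ and fixed point $U$. So $H$ and $\nabla H$ can be evaluated with error $\eta$ by $C\ln(1/\eta)$ calls.

Fix a solution $\hat x$ and put $\hat p=\nabla_uL(t,\hat x,\dot{\hat x})$ and $\hat v=\hat p(0)$. By Proposition \ref{lip}, $|(\hat x,\hat p)|\le R-1$ for a constant $R$. Let $\chi$ be a smooth function on $\R^{2n}$ equal to $1$ for $|z|\le R+1$ and to $0$ for $|z|\ge R+2$. For $v\in RB_n$ let $z_v=(x_v,p_v)$ be the solution of
$$
\dot z=F(t,z):=\chi(z)(\nabla_pH,-\nabla_xH)(t,z),\qquad z(0)=(0,v),
$$
and put $u_v(t)=U(t,z_v(t))$. Both $z_v(t)$ and $u_v(t)$ are $C$-Lipschitzian in $(t,v)$. By the Euler equation, $z_{\hat v}=(\hat x,\hat p)$.

We call $v$ \emph{regular} if $|z_v|\le R+1$ on $[0,1]$. In this case $x_v$ is an extremal. Taylor's formula and integration by parts then give, for every arc with $x(0)=0$ and $|\dot x-\dot x_v|\le\eta\le1$,
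\begin{equation}\label{exp}
J(x)=J(x_v)+\langle p_v(1),x(1)-x_v(1)\rangle+O(\eta^2).
\end{equation}

\subsection{Proof of Theorem \ref{th1}}

The first lemma is a version of the main result of \cite{DJ}. Since we do not count arithmetic operations, a short proof is possible.

\begin{lemma}\label{sep}
Let $K\ge N\ge2$. Let $\mathcal C\subset(\R^d)^N$ be a known convex compact set that lies in $KB_{dN}$ and contains a ball of radius $1/K$. Let $f_j$ be a convex function on the projection $\mathcal C_j$ of $\mathcal C$ to the $j$-th factor. Suppose that a call at any point of $\mathcal C_j$ returns the value and a subgradient of $f_j$, both bounded by $K$. Then $f_*=\min_{X\in\mathcal C}\sum_jf_j(X_j)$ can be found with error $1/K$ by $C_dN\ln K$ calls in total.
\end{lemma}

\begin{proof}
After rescaling, $\mathcal C$ lies in the unit ball and contains a ball $D$ of radius $\eta=K^{-3}$, the values and subgradients are bounded by $1$, and the required accuracy is $\eta$. Put $\psi(q)=\min_{X\in\mathcal C}\langle q,X\rangle$. Let $\mathcal B$ be the convex set of points $(X,q,s,\sigma)$ such that
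$$
X\in\mathcal C,\qquad|q_j|\le2,\qquad|s_j|,|\sigma_j|\le4,\qquad\sum_j(s_j+\sigma_j)\le\psi(q).
$$
It lies in a ball of radius $7\sqrt N$ in dimension $2(d+1)N$.

As long as $\mathcal B$ has positive volume, take its center of gravity. At this interior point $\sum(s_j+\sigma_j)<\psi(q)\le\langle q,X\rangle$, so $s_j+\sigma_j<\langle q_j,X_j\rangle$ for some $j$. Call $f_j$ at $y=X_j$, let $g$ be the subgradient, and add to the definition of $\mathcal B$ the constraints
\begin{equation}\label{cuts}
s_j\ge f_j(y)+\langle g,X_j-y\rangle,\qquad\sigma_j\ge\langle q_j,y\rangle-f_j(y).
\end{equation}
The center of gravity violates their sum. Hence the volume is multiplied by at most $1-1/e$. Put $\lambda=\eta/(6N)$. After at most $C_dN\ln K$ calls, $\mathcal B$ contains no ball of radius $\lambda\eta/2$.

Let $l_j\le f_j$ be the maximum of $-1$ and of the affine minorants of $f_j$ found so far. The method returns $l_*=\min_{\mathcal C}\sum l_j\le f_*$. Suppose that $l_*<f_*-\eta$. Let $X$ attain $l_*$, and put $s_j=l_j(X_j)$. Let $f_j^*(q)=\max_{y\in\mathcal C_j}(\langle q,y\rangle-f_j(y))$. Since $f_j(y)=\max_{|q|\le1}(\langle q,y\rangle-f_j^*(q))$, the minimax theorem gives $q$ with $|q_j|\le1$ and $f_*=\psi(q)-\sum f_j^*(q_j)$. With $\sigma_j=f_j^*(q_j)$ we get $\sum(s_j+\sigma_j)<\psi(q)-\eta$. Consider the points with
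$$
X'\in(1-\lambda)X+\lambda D,\quad|q'-q|\le\lambda,\quad s_j'-s_j\in[2\lambda,3\lambda],\quad\sigma_j'-\sigma_j\in[\lambda,2\lambda].
$$
They satisfy all constraints (\ref{cuts}), and they satisfy the original constraints because $(5N+1)\lambda\le\eta$. They form a set containing a ball of radius $\lambda\eta/2$, a contradiction.
\end{proof}

In the rest of this subsection, admissible arcs satisfy $|\dot x|\le\ell$. We regard $\Omega$ as a subset of $\mathbb T$.

\begin{lemma}\label{sub}
There is a $C$-Lipschitzian function $\varphi$ on $\mathbb T$ such that $\varphi(0,0)=0$, $\varphi(1,x)\ge V$ for $x\in S\cap\ell B_n$, and for almost every $z\in\mathbb T$
\begin{equation}\label{subsol}
\langle\nabla\varphi(z),(1,u)\rangle\le L(y,u)+C|z-y|\qquad\mbox{for all }y\in\Omega,\ |u|\le\ell.
\end{equation}
\end{lemma}

\begin{proof}
Extend $L$ to all $x\in\R^n$ by composing it with $\Pi_{\ell B_n}$. Let $x(\cdot)$ be an arc with $|\dot x|\le\ell$, $x(1)\in S$, and $x(0)=e$. If $\lambda=2|e|/\ell\le1$, the arc $(1-\lambda)(x(t)-(1-t)e)+\lambda ta$ is admissible and differs from $x$, together with its derivative, by at most $C|e|$. Thus $V\le J(x)+C_0|e|$. For large $C_0$ this also holds when $\lambda>1$, since $L$ is bounded.

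For $0\le t\le1$ put
$$
\varphi(t,x)=\inf\Bigl\{C_0|w(0)|+\int_0^tL(s,w,\dot w)\,ds\ \Big|\ w(t)=x,\ |\dot w|\le\ell\Bigr\}.
$$
Then $\varphi(0,0)=0$ and $\varphi(1,\cdot)\ge V$ on $S$. Translation of arcs shows that $\varphi$ is $C$-Lipschitzian in $x$. Shortening an arc, or extending it by a constant one, then shows the same in $t$. Extending it with velocity $u$ gives $\langle\nabla\varphi,(1,u)\rangle\le L(t,x,u)$ at the points of differentiability.

For $t\notin[0,1]$ put $\varphi(t,x)=\varphi(\bar t,x)-C_1(t-\bar t)$, where $\bar t=\Pi_{[0,1]}t$. If $C_1$ is large, then $\langle\nabla\varphi,(1,u)\rangle\le-\Lambda$ there. So (\ref{subsol}) holds on $[-2\ell,2\ell]^{n+1}$. Multiply $\varphi$ by a smooth function equal to $1$ on this cube and supported in $(-4\ell,4\ell)^{n+1}$, and extend it periodically. Outside the smaller cube we have $|z-y|\ge\ell$, so (\ref{subsol}) holds there with a larger constant.
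\end{proof}

We now construct the convex program. Let $\bar y_j$ be a point of $\Omega$ nearest to the node $y_j$. On the cone $\mathcal K=\{(m,w)\in\R\times\R^n\mid|w|\le\ell m\}$ define
$$
f_j(m,w)=mL(\bar y_j,w/m),\qquad f_j(0,0)=0.
$$
This function is convex and positively homogeneous. If $g$ is the subgradient returned at $(\bar y_j,u)$, $u=w/m$, then $(L(\bar y_j,u)-\langle g,u\rangle,g)$ is a subgradient of $f_j$ at $(m,w)$, and also at the origin. In particular, $f_j$ is $C$-Lipschitzian. For an admissible arc write $y(t)=(t,x(t))$ and put
$$
X_j(x)=\int_0^1\rho_j(y(t))\,\dot y(t)\,dt\in\mathcal K,\qquad j=1,\dots,N.
$$
Let $\mathcal C$ be the closed convex hull of all vectors $X(x)$. It does not depend on $L$, and $\sum_j|X_j|\le1+\ell$ on $\mathcal C$.

\begin{lemma}\label{disc}
$\bigl|\min_{X\in\mathcal C}\sum_jf_j(X_j)-V\bigr|\le Ch$.
\end{lemma}

\begin{proof}
For $y\in\Omega$ we have $|y_j-\bar y_j|\le|y-y_j|$ and $|y-\bar y_j|\le2|y-y_j|$. Jensen's inequality and (\ref{jack}) give
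$$
\sum_jf_j(X_j(x))\le\int_0^1\sum_j\rho_j(y(t))L(\bar y_j,\dot x(t))\,dt\le J(x)+Ch.
$$
So the minimum is at most $V+Ch$.

Put $q_j=(\rho*\nabla\varphi)(y_j)$. Averaging (\ref{subsol}) in $z$, with $y=\bar y_j$, we get
$$
\langle q_j,(1,u)\rangle\le L(\bar y_j,u)+C(h+|y_j-\bar y_j|).
$$
Therefore, for all $X_j=(m_j,w_j)\in\mathcal K$,
\begin{equation}\label{lin}
\sum_jf_j(X_j)\ge\sum_j\langle q_j,X_j\rangle-C\sum_jm_j(h+|y_j-\bar y_j|).
\end{equation}
Let $X=X(x)$. The last sum is at most $Ch$ by (\ref{jack}). By the third formula in (\ref{jack}), the field $\sum_j\rho_jq_j$ is exactly the gradient of $\tilde\varphi=\rho*\rho*\varphi$. Since $|\tilde\varphi-\varphi|\le Ch$, we obtain
$$
\sum_j\langle q_j,X_j(x)\rangle=\tilde\varphi(1,x(1))-\tilde\varphi(0,0)\ge V-Ch.
$$
The right-hand side of (\ref{lin}) is linear in $X$. Hence it is at least $V-Ch$ on the whole of $\mathcal C$.
\end{proof}

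The next lemma is used for two lower bounds.

\begin{lemma}\label{avoid}
Let $a\in S$, $r\geq1$, $0<h<1$, and let $Z\subset\R^{2n+1}$ have at most $ch^{-(2n+1)}$ points. Then there are a smooth function $g\ge0$, which vanishes near $Z$ and whose derivatives of orders $0,\dots,r$ are bounded by $C$, and an arc
$$
x^\alpha(t)=ta+t(1-t)(\alpha_1+t\alpha_2),\qquad|\alpha|\le1/4,
$$
such that $\int_0^1g(t,x^\alpha,\dot x^\alpha)\,dt\ge h^r/4$.
\end{lemma}

\begin{proof}
Mollify at scale $h$ the indicator of the complement of the $2h$-neighborhood of $Z$, and multiply by $h^r$. The resulting function $g$ equals $h^r$ outside a set of volume at most $C|Z|h^{2n+1}$. For $t\in[1/4,3/4]$ the affine map $\alpha\mapsto(x^\alpha(t),\dot x^\alpha(t))$ has determinant bounded away from zero. By Fubini's theorem, if $c$ is small, there is $\alpha$ such that $g(t,x^\alpha,\dot x^\alpha)=h^r$ on at least half of this interval.
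\end{proof}

\emph{End of the proof of Theorem \ref{th1}.} Take $h$ of order $\eps$, and replace $\mathcal C$ by $\mathcal C+(h/N)(\mathcal K\cap B_{n+1})^N$. This changes the minimum by at most $Ch$, and the new set contains a ball of radius $ch/N$. Lemmas \ref{sep} and \ref{disc} give $V$ with error $Ch$ after $Ch^{-(n+1)}\ln(1/h)$ calls.

Let $L^+$ be the supremum of all Lagrangians in the class that agree with the answers received. It belongs to the class and agrees with the same answers, so $V(L^+)\le V(L)+Ch$. Since $L\le L^+$, an $h$-optimal arc for $L^+$ is $Ch$-optimal for $L$.

For the last assertion, run a method on $L=0$ and let $Z$ be the set of its calls. If Lemma \ref{avoid} applies, with $r=1$, the method cannot distinguish $0$ from $-\gamma g$, where $\gamma>0$ is a small constant. The arc $x^\alpha$ is admissible, so the two values differ by at least $\gamma h/4$. Take $h=9\eps/\gamma$. \qed

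\subsection{Proof of Theorem \ref{th2}}

\begin{lemma}\label{track}
Let $r\ge2$, $v\in RB_n$, and $0<h<1$. Then $z_v$ and $u_v$ can be found with uniform error $h$ by $C/h$ calls.
\end{lemma}

\begin{proof}
Let $m$ be large, $t_i=i/m$, and $z_0=(0,v)$. Obtain $u_0$ by $m$ iterations of (\ref{contr}) at $(0,z_0)$. Given $z_i=(x_i,p_i)$ and $u_i$, put
$$
z_{i+1}=z_i+m^{-1}\chi(z_i)\bigl(u_i,\nabla_xL(t_i,x_i,u_i)\bigr),
$$
and obtain $u_{i+1}$ from $u_i$ by one iteration of (\ref{contr}) at $(t_{i+1},z_{i+1})$. We have $|z_i|\le R+3$. The errors $e_i=|u_i-U(t_i,z_i)|$ satisfy $e_{i+1}\le\kappa(e_i+C/m)$, so $e_i\le C/m$. Thus $z_i$ is the Euler scheme for the Lipschitzian field $F$, evaluated with error $C/m$. Its global error is at most $C/m$.
\end{proof}

\begin{lemma}\label{search}
Let $r\ge2$ and assume (C4). There is a constant $\gamma>0$ with the following property. Given a ball of radius $\varrho\le R$ containing $\hat v$, one can find a ball of radius $\varrho/2$ containing $\hat v$ by computing at most $C$ trajectories $z_v$ with uniform error $\gamma\varrho$.
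\end{lemma}

\begin{proof}
Put $\Phi(v)=x_v(1)-\Pi_S(x_v(1)-p_v(1))$. By the transversality condition, $-\hat p(1)$ is normal to $S$ at $\hat x(1)$, so $\Phi(\hat v)=0$. We claim that
\begin{equation}\label{eb}
|v-\hat v|\le C|\Phi(v)|\qquad\mbox{for regular }v.
\end{equation}
Let $\Delta$ denote the difference between the quantities corresponding to $v$ and to $\hat v$, and let $e=\Phi(v)$. The vector $e-p_v(1)$ is normal to $S$ at $x_v(1)-e$. Hence $\langle e-\Delta p(1),\Delta x(1)-e\rangle\ge0$, which gives $\langle\Delta p(1),\Delta x(1)\rangle\le C|e||\Delta v|$. On the other hand, by (C4),
$$
\langle\Delta p(1),\Delta x(1)\rangle=\int_0^1\bigl(\langle\Delta\nabla_xL,\Delta x\rangle+\langle\Delta\nabla_uL,\Delta u\rangle\bigr)dt\ge\mu\int_0^1(|\Delta x|^2+|\Delta u|^2)\,dt.
$$
The last integral is at least $c|\Delta v|^2$, because $\Delta v=\int_0^1(\Delta\nabla_uL-(1-t)\Delta\nabla_xL)\,dt$. This proves (\ref{eb}).

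Take a $\gamma\varrho$-net of the intersection of the given ball with $RB_n$, and compute the corresponding trajectories. Discard those computed curves that leave $RB_{2n}$. For small $\gamma$ the remaining $v$ are regular and include the point of the net nearest to $\hat v$. Choose the one with the least computed $|\Phi|$. It satisfies $|\Phi(v)|\le C\gamma\varrho$, with $C$ independent of $\gamma$. By (\ref{eb}), $|v-\hat v|\le\varrho/2$ if $\gamma$ is small.
\end{proof}

\emph{Upper bounds for $r\ge2$.} Let $h$ be of order $\eps^{1/r}$. We first find a set $W\subset RB_n$ of at most $Ch^{-k}$ points, one of which is within $h$ of $\hat v$. For $\mathcal L_r$ take an $h$-net. For $\mathcal L_r^{\rm c}$ a single point is provided by Lemmas \ref{track} and \ref{search}; the costs of the successive halvings form a geometric series with sum $C/h$.

Apply Lemma \ref{track} to each $v\in W$. The curve $(t,\hat x(t),\dot{\hat x}(t))$ lies in the $Ch$-neighborhood of one of the computed curves $(t,x_v(t),u_v(t))$. These neighborhoods are covered by $Ch^{-(k+1)}$ cubes of side $h$. Interpolation gives a function $\tilde L$ with $|\tilde L-L|\le Ch^r$ on the union of the cubes. Consider the admissible arcs for which $(t,x,\dot x)$ belongs to this union almost everywhere; $\hat x$ is among them. The infimum of $\int\tilde L$ over these arcs is $V+O(h^r)$, and any arc attaining it within $h^r$ is $Ch^r$-optimal.

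The nonadaptive method does the same with all cubes that meet $[0,1]\times\ell B_n\times\ell B_n$.

\medskip
\emph{Upper bounds for $r=1$.} By Proposition \ref{lip} we may impose the constraint $|\dot x|\le\ell$, with $\ell$ as large as Theorem \ref{th1} requires. That theorem gives the bound for $\mathcal L_1$.

For $\mathcal L_1^{\rm c}$ we discretize as in \cite{OS}. Let $N=\lceil1/\eps\rceil$ and $t_j=j/N$. To an admissible arc associate the vectors $X_j=(x(t_j),N(x(t_{j+1})-x(t_j)))$, $0\le j<N$. The collections $X$ form a known convex compact set. The sum $N^{-1}\sum_jL(t_j,X_j)$ is at most $J(x)+C/N$ by Jensen's inequality, and differs by at most $C/N$ from the cost of the piecewise linear interpolant of $x$. Hence its minimum is $V+O(\eps)$. Enlarge the set by a ball of radius $\eps$ and apply Lemma \ref{sep}; this takes $CN\ln N$ calls. Only boundedness, Lipschitz continuity, and convexity in $(x,u)$ have been used. These properties are preserved by suprema, so an arc is obtained from $L^+$ as in Theorem \ref{th1}.

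\medskip
\emph{A family of examples.} Let $a$ be in the relative interior of $S$, and let $P$ be the orthogonal projection onto the subspace parallel to the affine hull of $S$. Put
$$
D(t)=\sin(\pi t/2)P+\sin(\pi t)(I-P),\qquad Q(y)=\frac{\pi^2}4|Py|^2+\pi^2|(I-P)y|^2,
$$
$$
L_0(t,x,u)=3+|u-a|^2-\chi_0(Q(x-ta)).
$$
Here $\chi_0$ is smooth, $\chi_0(s)\le\min\{s,1\}$, $\chi_0(s)=s$ for $s\le1/2$, and $\chi_0$ is constant for $s\ge2$.

For an admissible arc, $y=x-ta$ satisfies $y(0)=0$ and $(I-P)y(1)=0$. Expand $Py$ in the functions $\sin((j-1/2)\pi t)$ and $(I-P)y$ in the functions $\sin(j\pi t)$, $j\ge1$. Separating the first terms, we get $x=x^v+w$, where $x^v(t)=ta+D(t)v$, $w(0)=0$, and
\begin{equation}\label{gap}
\int_0^1L_0(t,x,\dot x)\,dt\ge3+\frac34\|\dot w\|_{L_2}^2.
\end{equation}
There is $v_0>0$ such that for $|v|\le v_0$ the arc $x^v$ is admissible and has cost $3$. So $V(L_0)=3$, and there is an $n$-parameter family of solutions.

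Let $m$ be even, $h=1/(2m)$, and $t_i=1/4+ih$, $0\le i<m$. Let $v_1,\dots,v_N$ be the points of $h\mathbb Z^n\cap v_0B_n$, so that $ch^{-n}\le N\le Ch^{-n}$. Take a smooth $\psi_0\ge0$ supported in $(0,1)$ with $\int\psi_0=1$, and a smooth $\psi_1$ supported in $\{|v|<1/2\}$ with $\psi_1(0)=1$. For a matrix $\sigma$ with entries in $[-1,1]$ put
$$
b_j(t)=\sum_i\sigma_{ij}\psi_0\Bigl(\frac{t-t_i}h\Bigr),\qquad
g_\sigma(t,x)=\gamma h^r\sum_jb_j(t)\,\psi_1\Bigl(\frac{D(t)^{-1}(x-ta)-v_j}h\Bigr).
$$
The terms corresponding to different entries have disjoint supports. Hence the derivatives of $g_\sigma$ up to order $r$ are bounded by $C\gamma$, and each answer of the oracle for $L_\sigma=L_0-g_\sigma$ depends on at most one entry of $\sigma$. Fix a small $\gamma>0$. All $L_\sigma$ belong to $\mathcal L_r$ if this class is large. The arc $x^{v_j}$ gives
\begin{equation}\label{test}
V(L_\sigma)\le3-\gamma h^{r+1}\sum_i\sigma_{ij},\qquad j=1,\dots,N.
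\end{equation}
For the class $\mathcal L_r^{\rm c}$ we use instead a single column, $N=1$, and the Lagrangians
\begin{equation}\label{cex}
3+|x|^2+|u|^2-\gamma h^rb_1(t).
\end{equation}
Their value is a constant minus $\gamma h^{r+1}\sum_i\sigma_{i1}$. This case is the classical lower bound for integration \cite{Ba}.

\medskip
\emph{End of the proof of Theorem \ref{th2}.} Run a deterministic method on $\sigma=0$. If it makes fewer than $mN/2$ calls, some column has at least $m/2$ entries that were never examined. Changing these entries to $1$ does not change the answers, and decreases the value by at least $\gamma h^r/4$. Choose $h$ of order $\eps^{1/r}$ so that this exceeds $2\eps$. We obtain $\mathcal N^{\rm det}(\eps)\ge mN/2\ge c\eps^{-(k+1)/r}$.

Finally, let $r\ge2$ and let $Z$ be the set of points of a nonadaptive method. If $|Z|\le ch^{-(2n+1)}$, take $g$ and $x^\alpha$ from Lemma \ref{avoid}, and put
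$$
L=3+|x-x^\alpha(t)|^2+|u-\dot x^\alpha(t)|^2.
$$
For small $\gamma$ both $L$ and $L-\gamma g$ belong to the large class $\mathcal L_r^{\rm c}\subset\mathcal L_r$. They give the same answers on $Z$, and their values differ by at least $\gamma h^r/4$. The same choice of $h$ completes the proof. \qed

\subsection{Proof of Theorem \ref{th3}}

In the next two lemmas $W$ is a finite subset of $RB_n$. They hold with $k=n$ for any such set, and with $k=0$ if $W$ is a single point. The first one adapts the method of \cite{HS} to a family of curves that need not be smooth.

\begin{lemma}\label{ml}
Let $s\ge1$ be an integer, $b\ge1$, and $0<\eta<1/2$. Let the derivatives of $f:[0,1]\times\R^{2n}\to\R$ of orders $0,\dots,s$ be bounded by $C$. Let $\zeta_v:[0,1]\to\R^{2n}$, $v\in W$, be known Borel functions such that $\zeta_v(t)$ is within $K\eta^{1/s}$ of some $K$-Lipschitzian function of $(t,v)$. From $C_{K,b}\,\eta^{-\beta(k,s)}\ln^3(1/\eta)$ values of $f$, each computed deterministically with error $\eta$, one can construct random signed measures $\nu_v$ on $[0,1]$ with the following property. For each $v$ and each nonrandom Borel function $w:[0,1]\to[-1,1]$, with probability at least $1-\eta^b$, the inequality
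\begin{equation}\label{mc}
\Bigl|\int w\,d\nu_v-\int_0^1w(t)f(t,\zeta_v(t))\,dt\Bigr|\le C_b\,\eta
\end{equation}
holds for $w$ and for the indicators of all intervals $[0,t]$. The constant $C_b$ does not depend on $K$, and the method need not know $w$.
\end{lemma}

\begin{proof}
Put $h_i=2^{-i}$. Let $i_0$ and $i_1$ be the least integers with $h_{i_0}\le\eta^{1/(s+1/2)}$ and $h_{i_1}\le\eta^{1/s}$. For $i_0\le i\le i_1$ let $f_i$ be the interpolant of the approximate values on the cubes of side $h_i$. Then $|f_i-f|\le Ch_i^s$. For $i_0<i\le i_1$ draw independent uniform points $\tau_{ij}\in[0,1]$, $1\le j\le M_i$, where $M_i=\lceil h_i^{2s}\eta^{-2}\ln^2(1/\eta)\rceil$. Define $\nu_v$ by
$$
\int w\,d\nu_v=\int_0^1w(t)f_{i_0}(t,\zeta_v(t))\,dt+\sum_i\frac1{M_i}\sum_jw(\tau_{ij})\,(f_i-f_{i-1})(\tau_{ij},\zeta_v(\tau_{ij})).
$$
The expectation is $\int wf_{i_1}(t,\zeta_v)\,dt$, so the bias is at most $C\eta$. The squares of the bounds of the random terms sum to at most $C\sum_ih_i^{2s}/M_i\le C\eta^2/\ln(1/\eta)$. Hoeffding's inequality gives (\ref{mc}) for a fixed $w$, with failure probability below any prescribed power of $\eta$.

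Divide $[0,1]$ into $\lceil1/\eta\rceil$ equal intervals. The same argument, applied to the absolute values of the terms, shows that the variation of $\nu_v$ on each of them is at most $C_b\eta$, with a similar failure probability. Together with (\ref{mc}) for the intervals $[0,t]$ ending at the points of division, this gives the assertion for all $t$.

We evaluate $f$ only on the cubes that are needed. Since $\eta^{1/s}\le2h_i$, the graphs of all $\zeta_v$ meet at most $C_Kh_{i_0}^{-(k+1)}$ cubes of side $h_{i_0}$. For a fixed time $\tau$, the points $(\tau,\zeta_v(\tau))$ meet at most $C_Kh_i^{-k}$ cubes of side $h_i$. The number of evaluations is therefore at most
$$
C_K\Bigl(h_{i_0}^{-(k+1)}+\eta^{-2}\ln^2(1/\eta)\sum_ih_i^{2s-k}\Bigr).
$$
The quantity $\eta^{-2}h_i^{2s-k}$ is monotone in $i$. It is of order $\eta^{-(k+1)/(s+1/2)}$ for $i=i_0$ and of order $\eta^{-k/s}$ for $i=i_1$. The bound follows.
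\end{proof}

The next lemma shows that extremals known with accuracy $\delta$ suffice to recover the relevant action with accuracy $\delta^2$.

\begin{lemma}\label{act}
Let $r\ge2$, let $\delta>0$ be small, and let $|W|\le C\delta^{-n}$. The following can be done with probability at least $1-\delta$, simultaneously for all $v\in W$.
\begin{enumerate}
\item By $C\delta^{-\beta(k,r-1)}\ln^5(1/\delta)$ calls, find $\zeta_v=(\tilde x_v,\tilde p_v)$ with $|\zeta_v-z_v|\le C\delta$ on $[0,1]$.
\item By $C\delta^{-2\beta(k,r)}\ln^5(1/\delta)$ calls in total, find also, for every $v$ with $\sup_t|\zeta_v|\le R$, a point $y_v$ and a number $A_v$ such that $|y_v-x_v(1)|\le C\delta$ and
\begin{equation}\label{Av}
A_v=J(x_v)+\langle p_v(1),y_v-x_v(1)\rangle+O(\delta^2).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We apply Lemma \ref{ml} componentwise, each time with new random points and conditionally on the previous steps. The number of required inequalities is polynomial in $1/\delta$, so a large constant $b$ makes all of them hold with probability at least $1-\delta$. A run that exceeds the stated number of calls is stopped; this can happen only if one of these inequalities fails.

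Starting from $\zeta_v^0=(0,v)$, put $\zeta_v^{m+1}(t)=(0,v)+\nu_v([0,t])$. Here $\nu_v$ is given by Lemma \ref{ml} for $f=F$, $s=r-1$, $\eta=\delta$, and the curves $\zeta_v^m$. The exact Picard iterates are $C$-Lipschitzian in $(t,v)$, uniformly in $m$. The distance $e_m(t)$ between the computed and the exact iterate satisfies $e_{m+1}(t)\le C\delta+C\int_0^te_m$. By induction $e_m(t)\le C\delta e^{Ct}$, so the hypothesis of Lemma \ref{ml} holds at every step with the same $K$. After $C\ln(1/\delta)$ steps we are within $C\delta$ of $z_v$. Each value of $F$ costs $C\ln(1/\delta)$ calls. This proves the first assertion.

Make one more step. Let $\nu$ denote the first $n$ components of the new measure $\nu_v$, and put $x^+(t)=\nu([0,t])$ and $y_v=x^+(1)$. Then $|x^+-x_v|\le C\delta$. Suppose that $\sup_t|\zeta_v|\le R$. Then $v$ is regular, and we omit the index $v$. The function $\tilde p-p$ is bounded by $C\delta$ and does not depend on the last random points. Applying (\ref{mc}) with its normalized components as weights, we get
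\begin{equation}\label{key}
\int\langle\tilde p-p,d\nu\rangle=\int_0^1\langle\tilde p-p,U(t,\zeta)\rangle\,dt+O(\delta^2)=\int_0^1\langle\tilde p-p,\dot x\rangle\,dt+O(\delta^2).
\end{equation}
Taylor's formula and the Hamiltonian system give
$$
H(t,x^+,\tilde p)=H(t,x,p)-\langle\dot p,x^+-x\rangle+\langle\dot x,\tilde p-p\rangle+O(\delta^2).
$$
Combining this with (\ref{key}) and integrating by parts, we obtain
\begin{align*}
\int\langle\tilde p,d\nu\rangle-\int_0^1H(t,x^+,\tilde p)\,dt
&=\int\langle p,d\nu\rangle+\int_0^1\bigl(\langle\dot p,x^+-x\rangle-H(t,x,p)\bigr)dt+O(\delta^2)\\
&=\langle p(1),x^+(1)-x(1)\rangle+\int_0^1\bigl(\langle p,\dot x\rangle-H\bigr)dt+O(\delta^2).
\end{align*}
This is the right-hand side of (\ref{Av}).

On the left, the first integral is already known. We estimate the second by Lemma \ref{ml} with $f=\chi H$, $s=r$, and $\eta=\delta^2$. The lemma applies because $(x^+,\tilde p)$ is within $C\delta\le C\eta^{1/r}$ of $z_v$, and $\chi=1$ along this curve. This defines $A_v$. The bound on the total cost follows from the inequality $\beta(k,r-1)\le2\beta(k,r)$, valid for $r\ge2$.
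\end{proof}

\emph{The upper bound.} Put $\delta=\sqrt\eps$. We need a set $W$ containing a point within $\delta$ of $\hat v$. For $\mathcal L_r$ take a $\delta$-net of $RB_n$. For $\mathcal L_r^{\rm c}$ we find a single such point by Lemma \ref{search}, computing each trajectory by the first part of Lemma \ref{act} with $c\delta$ in place of $\delta$. This search fails with probability $O(\delta\ln(1/\delta))$ and costs at most
$$
C\eps^{-1/(2r-1)}\ln^6(1/\eps)\le C\eps^{-1/(r+1/2)}.
$$

Apply Lemma \ref{act} to $W$. With a large constant $C_1$, return the minimum of
$$
A_v+\langle\tilde p_v(1),y-y_v\rangle
$$
over all $v\in W$ with $\sup_t|\zeta_v|\le R$ and all $y\in S$ with $|y-y_v|\le C_1\delta$. By (\ref{Av}) and (\ref{exp}), each of these numbers differs by $O(\delta^2)$ from the cost of the admissible arc $x_v(t)+t(y-x_v(1))$. So each of them is at least $V-C\eps$. If $v$ is the point nearest to $\hat v$ and $y=\hat x(1)$, the pair $(v,y)$ is allowed, and (\ref{exp}) with $x=\hat x$ shows that the corresponding number is $V+O(\eps)$. The upper bound follows.

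\medskip
For the lower bound we return to the Lagrangians $L_\sigma$. We must exclude the possibility that an arc gains by moving among the bumps of several columns.

\begin{lemma}\label{bal}
Let $r\ge2$. Suppose that every column of $\sigma$ has sum zero and that all its partial sums are at most $m^{3/5}$ in absolute value. If $\gamma$ is a sufficiently small constant, then $V(L_\sigma)\ge3-Ch^{2r-6/5}$.
\end{lemma}

\begin{proof}
Write an admissible arc as $x=x^v+w$, as in (\ref{gap}). Along $x^v$ at most one column $j$ contributes to $g_\sigma$ and to its gradient. Since $\int b_j=0$, we have $\int g_\sigma(t,x^v)\,dt=0$. Moreover,
$$
\nabla_xg_\sigma(t,x^v(t))=\gamma h^{r-1}b_j(t)D(t)^{-1}e,\qquad e=\nabla\psi_1((v-v_j)/h).
$$
The function $\int_0^tb_j$ vanishes outside $[1/4,3/4]$ and is bounded by $h(m^{3/5}+1)\le Ch^{2/5}$. Integration by parts gives
$$
\Bigl|\int_0^1\langle\nabla_xg_\sigma(t,x^v),w\rangle\,dt\Bigr|\le Ch^{r-3/5}\|\dot w\|_{L_2}.
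$$
The second derivatives of $g_\sigma$ are bounded by $C\gamma$. By Taylor's formula and (\ref{gap}), the cost of $x$ is at least
$$
3+(3/4-C\gamma)\|\dot w\|_{L_2}^2-Ch^{r-3/5}\|\dot w\|_{L_2}\ge3-Ch^{2r-6/5}.\qedhere
$$
\end{proof}

\emph{End of the proof of Theorem \ref{th3}.} Consider a randomized method for $\mathcal L_r$ that makes at most $q$ calls.

First let $\sigma=0$. Some column is examined with probability at most $q/N$. By (\ref{test}), filling this column with ones decreases the value by at least $\gamma h^r/2$. Choose $h$ of order $\eps^{1/r}$ so that this exceeds $2\eps$. The two distributions of the output must then be at distance at least $1/3$ in total variation. Hence $q\ge N/3\ge c\eps^{-n/r}$. This step is also valid for $r=1$.

Next, let $\mathbb P_0$ be the distribution under which the columns of $\sigma$ are independent and uniform among the sign vectors with sum zero. Let $\mathbb P_j$ be the same, except that column $j$ has sum $2d$, where $d=\lfloor\sqrt m\rfloor$. Under $\mathbb P_j$ we have $V\le3-ch^{r+1/2}$ by (\ref{test}). Under $\mathbb P_0$ the hypothesis of Lemma \ref{bal} fails with probability at most $2mN\exp(-m^{1/5}/2)$, which tends to zero. Since $2r-6/5>r+1/2$, we can choose $h$ of order $\eps^{1/(r+1/2)}$ so that, apart from this event, the values in the two cases are separated by more than $2\eps$. Thus, for every $j$, the distributions of the output under $\mathbb P_0$ and $\mathbb P_j$ are at distance at least $1/4$ in total variation.

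We may assume that each call reveals the entry on which it depends. Choose $j$ so that the expected number of revealed entries of column $j$ under $\mathbb P_0$ is at most $q/N$. Let $0<\lambda\le1/4$, and stop the method when it is about to reveal more than $\lambda m$ entries of this column. Under $\mathbb P_0$ this happens with probability at most $q/(\lambda mN)$.

Suppose that $i\le m/4$ entries of column $j$ have been revealed and that their sum is $s$. Under $\mathbb P_0$ the next one equals $1$ with probability $\frac12-\frac{s}{2(m-i)}\in[\frac13,\frac23]$. Under $\mathbb P_j$ this probability is larger by $d/(m-i)$. The relative entropy of these two distributions is at most $C/m$, and entries of the other columns contribute nothing. By the chain rule, the relative entropy of the stopped runs is at most $C\lambda$. Fix $\lambda$ so small that, by Pinsker's inequality, their distance in total variation is at most $1/20$. Then
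$$
\frac14\le\frac1{20}+\frac q{\lambda mN},
$$
and so $q\ge cmN\ge c\eps^{-(n+1)/(r+1/2)}$.

For $\mathcal L_r^{\rm c}$ apply the second argument to the Lagrangians (\ref{cex}). Here $N=1$ and Lemma \ref{bal} is not needed. We get $q\ge c\eps^{-1/(r+1/2)}$. \qed

\section{Conclusion}

We have found the exponent of the oracle complexity of the basic problem in calculus of variations for large classes of Lagrangians satisfying (C1)--(C3), with or without (C4). This was done for deterministic methods when $r\ge1$ and for randomized methods when $r\ge2$. For deterministic methods and $r\ge2$ the bounds agree up to constant factors. The uniform Lipschitz estimate for solutions confines the search to a bounded region. Convexity in the velocity then reduces the number of variables that enter the exponent from $2n+1$ to $n+1$.

Several questions are not settled here. For randomized methods on a large class $\mathcal L_1$ our proofs give only the bounds $c\eps^{-n}$ and $C\eps^{-(n+1)}\ln(1/\eps)$. We do not know whether the logarithmic factors are necessary. We have also not estimated the dependence of the constants on $n$, or the arithmetic cost of the methods.

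\end{document}
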